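# On Polynomial Time Tensor Completion at the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many randomly revealed entries a polynomial time method needs in order to recover exactly a tensor whose multilinear ranks grow with its dimension. Consider a $d\times d\times d$ tensor of ranks $(r,r,r)$ with uniformly random singular spaces and any well conditioned core. We show that $(1+\varepsilon)r^3+rd^{3/2}\,\mathrm{polylog}(d)$ entries suffice. The best previous bound for such methods has leading term $r^{5/2}d^{3/2}$. Once $r$ exceeds $d^{3/4}$ by a polylogarithmic factor, our sample size equals the number of degrees of freedom with leading constant one, so the gap between statistical and computational requirements disappears. The same holds for every order $k\ge3$, with $(1+\varepsilon)r^k+rd^{k/2}\,\mathrm{polylog}(d)$ entries. A lower bound for low degree polynomials gives evidence that, for $k=3$, the exponent $3/4$ cannot be lowered.

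## 1 Introduction

Let $T$ be a real $d\times\cdots\times d$ tensor of order $k\ge3$ with multilinear ranks $(r,\dots,r)$, and suppose that about $n$ of its entries, chosen uniformly at random, are revealed. Such tensors have $r^k+kr(d-r)$ degrees of freedom. We ask how close to this count a polynomial time method can come while recovering $T$ exactly.

The known answers are far from the count. Take $k=3$, and ignore logarithms, coherence and conditioning. Nuclear norm minimization, which is NP-hard in general, succeeds with $r^{1/2}d^{3/2}+r^2d$ entries (Yuan and Zhang, 2016). Xia and Yuan (2019) combined a second order spectral method with descent on Grassmannians and obtained an efficient method for $r^{7/2}d^{3/2}+r^7d$ entries. Tong et al. (2022) lowered the leading term to $r^{5/2}d^{3/2}$; see also Wang et al. (2023). For approximate recovery, Xia et al. (2021) require $rd^{3/2}+r^2d$ entries. There are separate results for tensors of low CP rank, which have only $O(rd)$ parameters (Jain and Oh, 2014; Potechin and Steurer, 2017; Liu and Moitra, 2020).

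Following Barak and Moitra (2016), the excess over the degrees of freedom is usually viewed as a price of efficient computation. It has been reduced by designing the sample (Zhang, 2019; Luo et al., 2026) or by supplying side information (Li and Ng, 2026).

We show that under uniform sampling this price is additive, and is negligible at large ranks. If the singular spaces are uniformly random and the core is well conditioned, then
$$
(1+\varepsilon)\,r^k+rd^{k/2}\,\mathrm{polylog}(d)
$$
entries suffice in polynomial time. Fewer than $r^k$ entries do not determine the core even when the singular spaces are known. Hence, for $r$ polynomially larger than $d^{k/(2k-2)}$, exact completion has a sharp threshold at $r^k$, and an efficient method attains it. For example, a third order tensor of ranks $(d/2,d/2,d/2)$ is recovered from any fixed fraction of its entries above $1/8$. Completing one of its unfoldings as a matrix requires at least half of them. For $k=3$ and $r$ polynomially larger than $d^{1/2}$, our bound also improves on the one quoted above for nuclear norm minimization.

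We keep two ideas of Xia and Yuan (2019): a second order spectral initialization, and elimination of the core by least squares. Their local analysis needs sampling to be nearly isometric on the tangent space, which fails with $(1+\varepsilon)r^k$ entries. We also cannot afford a fresh sample for each fit of the core.

Our approach is to construct, once, a matrix $\Psi_j$ whose product with the $j$th unfolding of $T$ is a well conditioned basis of the $j$th singular space. This basis is a fixed linear function of $T$. A small fresh sample therefore estimates it without bias, however poor the current fit is, and with variance proportional to the squared error of that fit. One large sample is reused for all fits of the core. To show that $(1+\varepsilon)r^k$ entries are enough for this sample, we bound the least singular value of a nearly square random submatrix of a Kronecker product.

Section 2 fixes notation and Section 3 states the main result. Sections 4 and 5 give the algorithm, and Section 6 gives the singular value bound. Section 7 presents the lower bound and the limitations of our results. Proofs are collected in Section 8.

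## 2 Preliminaries

The order $k\ge3$ is fixed and $d$ is larger than a constant depending on $k$. Positive constants $c,C$ depend only on $k$ unless stated otherwise. Put $\rho=r/d$.

For a matrix $Z$, we write $\|Z\|$ for the operator norm, $\|Z\|_{2,\infty}$ for the largest Euclidean norm of a row, and $\sigma_{\min}(Z)=\min_{\|z\|=1}\|Zz\|$. The Frobenius norm is $\|\cdot\|_F$ and the largest absolute entry is $\|\cdot\|_{\max}$.

We identify tensors with vectors indexed by $[d]^k$. A tensor of multilinear ranks $(r,\dots,r)$ has the form
$$
T=(U_1\otimes\cdots\otimes U_k)\,G,
$$
where each $U_j\in\mathbb R^{d\times r}$ has orthonormal columns and $G\in\mathbb R^{r\times\cdots\times r}$ is the core. Let $\mathcal M_j$ denote unfolding along mode $j$, so that $M_j=\mathcal M_j(T)$ is $d\times d^{k-1}$ and has rank $r$. Let $\Lambda_{\max}$ and $\Lambda_{\min}$ be the largest and smallest nonzero singular values among $M_1,\dots,M_k$. The condition number, spikiness and coherence of $T$ are
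$$
\kappa=\frac{\Lambda_{\max}}{\Lambda_{\min}},\qquad \beta=\frac{d^{k/2}\|T\|_{\max}}{\|T\|_F},\qquad \mu=\rho^{-1}\max_j\|U_j\|_{2,\infty}^2 .
$$
Note that $\Lambda_{\min}\le\|T\|_F/\sqrt r\le\Lambda_{\max}$. Since $\Lambda_{\min}\|e_i^\top U_j\|\le\|e_i^\top M_j\|$, we also have $\mu\le\kappa^2\beta^2$.

A *batch of rate $p$* is a random set $\Gamma\subset[d]^k$ that contains each index independently with probability $p$. The projection $P_\Gamma$ sets entries outside $\Gamma$ to zero, and $T_\Gamma=p^{-1}P_\Gamma T$. We use the matrix Bernstein and Chernoff inequalities in the following form.

**Lemma 1.** *Fix $a>0$ and let $\Gamma$ be a batch of rate $p$. There is $C=C(k,a)$ such that each statement below holds with probability at least $1-d^{-a}$, for fixed matrices $A,B,Z$ of conformable sizes with at most $d^k$ columns.*

*(i) If $\|T\|_{\max}\le b$ and $E=\mathcal M_j(T_\Gamma-T)$, then*
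$$
\|A^\top EB\|\le C\log d\left\{\frac b{\sqrt p}\big(\|A\|\|B\|_F+\|A\|_F\|B\|\big)+\frac bp\|A\|_{2,\infty}\|B\|_{2,\infty}\right\}.
$$

*(ii) $\|P_\Gamma Z\|^2\le C\big(p\|Z\|^2+\|Z\|_{2,\infty}^2\log d\big)$.*

*(iii) If $p\,\sigma_{\min}^2(Z)\ge C\|Z\|_{2,\infty}^2\log d$, then $\sigma_{\min}^2(P_\Gamma Z)\ge p\,\sigma_{\min}^2(Z)/2$.*

As in Candès and Recht (2009), we say that $T$ follows the *random orthogonal model* if $U_1,\dots,U_k$ are independent and uniformly distributed. The core is arbitrary. It may be fixed, or random and independent of the $U_j$. The condition number depends only on the core.

**Lemma 2.** *In the random orthogonal model, $\mu\le C\log d$ and $\beta\le(C\log d)^{k/2}$ with probability at least $1-d^{-12}$.*

Both lemmas are proved in the Appendix.

## 3 Tensor Completion

We observe $T$ on a batch $\Omega$ of rate $p=n/d^k\le1$. An algorithm *recovers $T$ exactly in polynomial time* if, from this one sample, it produces tensors $T^{(1)},T^{(2)},\dots$ with
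$$
\|T^{(t)}-T\|_F\le2^{-t}\|T\|_F\qquad\text{for all }t,
$$
and computes $T^{(t)}$ in $t\cdot\mathrm{poly}(d)$ arithmetic operations.

**Theorem 1.** *Let $T$ follow the random orthogonal model with $1\le r\le d$ and $\kappa\le\kappa_0$, and let $0<\varepsilon\le1$. There is an algorithm which, given $r,p,\kappa_0$ and $\varepsilon$, recovers $T$ exactly in polynomial time with probability at least $1-d^{-10}$ whenever*
$$
n\ \ge\ (1+\varepsilon)\,r^k+\Big(\frac{\kappa_0\log d}{\varepsilon}\Big)^{C}\,r\,d^{k/2}. \tag{1}
$$

Because $\varepsilon$ may depend on $d$, the transition takes place in a polynomially narrow window.

**Corollary 1.** *Fix $a>k/(2k-2)$. There is $c=c(k,a)>0$ such that the following hold with probability tending to one, in the random orthogonal model with $r\ge d^a$ and $\kappa\le d^c$.*

*(i) If $n\ge(1+d^{-c})r^k$, then $T$ is recovered exactly in polynomial time.*

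*(ii) If $n\le(1-d^{-c})r^k$, then infinitely many tensors with the same singular spaces as $T$ agree with $T$ on $\Omega$.*

A core with independent standard Gaussian entries has $\kappa\le2$ with probability tending to one, since its unfoldings are $r\times r^{k-1}$. For this core, in case (ii), the conditional law of $T$ given the data has no atoms. No method can then recover $T$, whatever its running time.

The algorithm uses several independent batches. If their rates sum to at most $p$, they can be generated inside $\Omega$. Indeed, their union is a batch of some rate $\bar p\le p$. We thin $\Omega$ to rate $\bar p$, and assign each remaining index to a set of batches drawn from the conditional law given that this set is nonempty.

## 4 Instruments for the Singular Spaces

In this section and the next, $T$ is any fixed tensor of ranks $(r,\dots,r)$. Fix a number $K\ge\max\{\log d,\,4\kappa^2\beta^2\}$ and set
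$$
L=K^{c_*},\qquad q=Lrd^{-k/2},\qquad \eta=d^{1-k/2}/L,\qquad \tau=K^{k+3}(r/d^{k-1})^{1/2}.
$$
We write $x\lesssim y$ if $x\le K^cy$ for an exponent $c$ that depends on $k$ but not on $c_*$. This notation absorbs constants and powers of $\log d$. The exponent $c_*=c_*(k)$ is chosen last and is sufficiently large. All rates used are at most one, so $K\le L\le d^{k/2}$.

Let $\mathrm{Trim}(B,u)$ be a matrix $Y$ that minimizes $\|Y-B\|$, to within an additive $1/L$, subject to $\|Y\|_{2,\infty}\le u$. This convex problem is solvable in polynomial time. It is an operator norm version of the row truncation in Keshavan et al. (2010).

**Algorithm 1 (instruments).** Each step uses new batches. Steps 2 and 3 are carried out for all $j\in[k]$.

1. With $\Gamma$ of rate $q$, compute $F=q^{-1/2}\|P_\Gamma T\|_F$ and divide all data by $F\sqrt{K/r}$. From here on $T$ denotes the rescaled tensor.
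2. With $\Gamma',\Gamma''$ of rate $q$, let $\hat U_j$ hold the $r$ leading left singular vectors of $\mathcal M_j(T_{\Gamma'})\mathcal M_j(T_{\Gamma''})^\top$. Put $Y_j=\mathrm{Trim}(\hat U_j,\sqrt{K\rho})$.
3. With $\Gamma$ of rate $p_1=\rho^k/K+q$, and $\Pi_j=\bigotimes_{l\ne j}Y_lY_l^\top$, put
$$\Psi_j=\mathrm{Trim}\big(\Pi_j\,\mathcal M_j(T_\Gamma)^\top Y_j,\ \tau\big)\in\mathbb R^{d^{k-1}\times r}.$$

Step 2 is a decoupled form of the U-statistic of Xia and Yuan (2019). Step 3 may see far fewer than $r^k$ entries, in which case $\Psi_j$ is mostly noise. Like an instrumental variable in regression, it only has to correlate with the row space of $M_j$.

**Theorem 2.** *With probability at least $1-d^{-13}$, the rescaled tensor satisfies*
$$
K^{-1}\le\Lambda_{\min}\le\Lambda_{\max}\le1,\qquad \|T\|_{\max}\le b:=(Kr/d^k)^{1/2},\qquad \|U_j\|^2_{2,\infty}\le K\rho, \tag{2}
$$
*and, for every $j$, we have $\|\Psi_j\|\lesssim1$ and all $r$ singular values of $A_j^*:=M_j\Psi_j$ lie in $[1/(2K^2),2]$.*

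In particular $A_j^*$ has exactly the same column space as $U_j$.

## 5 Exact Recovery by Refitting the Core

Let $\Omega_0$ be a batch of rate $p_0$. For a tuple $A=(A_1,\dots,A_k)$ of $d\times r$ matrices, put $\|A\|_F^2=\sum_j\|A_j\|_F^2$ and $Z=A_1\otimes\cdots\otimes A_k$. The least squares fit with these factors is
$$
\mathcal S(A)=Z\,(P_{\Omega_0}Z)^{+}P_{\Omega_0}T,
$$
where $^+$ is the pseudoinverse. Given a tensor $S$ and a batch $\Gamma$ of rate $q$, we estimate $A^*$ by
$$
\mathcal A_\Gamma(S)=\Big(\mathcal M_j\big(S+q^{-1}P_\Gamma(T-S)\big)\Psi_j\Big)_{j\in[k]} .
$$
One iteration is $\mathcal F_\Gamma=\mathcal A_\Gamma\circ\mathcal S$.

**Algorithm 2 (completion).** Let $h=\lceil C\log d\rceil$. All batches introduced in steps 1–3 are new and have rate $q$.

1. After running Algorithm 1, put $A^{(1)}=\mathcal A_\Gamma(0)$.
2. Make $h$ independent runs. Each starts at $A^{(1)}$ and applies $h$ iterations, with a new batch at each iteration. For each endpoint, find the smallest Frobenius ball centered there that contains more than half of the endpoints. Let $\bar A$ be the endpoint whose ball is smallest.
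3. Fix batches $\Gamma_1,\dots,\Gamma_{32}$ and put $\mathcal F=\mathcal F_{\Gamma_{32}}\circ\cdots\circ\mathcal F_{\Gamma_1}$. Output $T^{(t)}=\mathcal S(\mathcal F^{t}(\bar A))$, with the rescaling undone.

The use of fresh batches to shrink an error goes back to the golfing scheme of Gross (2011). The selection rule in step 2 is a standard generalization of the median (see Hsu and Sabato, 2016). Step 3 reuses its batches indefinitely, so the sample size does not depend on the accuracy.

Let $\mathcal E_0$ be the event that
$$
\sigma_{\min}^2\big(P_{\Omega_0}(U_1\otimes\cdots\otimes U_k)\big)\ge p_0/K .
$$
On this event, an oracle that knows the singular spaces recovers $T$ stably from $\Omega_0$. The next theorem says that the oracle can be replaced at an additive cost.

**Theorem 3.** *If $p_0\ge\max\{\rho^k,q\}$ and $p\ge p_0+\rho^k/K+q\log^3d$, then Algorithm 2 recovers $T$ exactly in polynomial time with probability at least $\mathbb P(\mathcal E_0)-d^{-12}$.*

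This already gives a guarantee that assumes no randomness in $T$.

**Corollary 2.** *Every tensor of ranks $(r,\dots,r)$ is recovered exactly in polynomial time, with probability at least $1-d^{-10}$, if*
$$n\ge C(\mu r)^k\log d+(\kappa\beta\log d)^C\,rd^{k/2}.$$

## 6 Recovering the Core at the Counting Bound

It remains to remove the factor $C\mu^k\log d$ in the random orthogonal model.

**Theorem 4.** *Let $U_1,\dots,U_k$ be independent and uniform, with $r\ge d^{1/2}$. Let $d^{-1/(100k+100)}\le\varepsilon\le1$, and let $\Omega_0$ be an independent batch of rate $p_0$, where $(1+2\varepsilon)\rho^k\le p_0\le1$. With probability at least $1-d^{-12}$,*
$$
\sigma_{\min}^2\big(P_{\Omega_0}(U_1\otimes\cdots\otimes U_k)\big)\ge(\varepsilon/\log d)^C\rho^k .
$$

The bulk spectrum of a sample of independent tensor product vectors is well understood (Ambainis et al., 2012; Bryson et al., 2021), and related laws are known for random subsets of certain frames (Haikin et al., 2021). Here about $r^k$ rows are built from only $kd$ vectors, and we need the least singular value. We first show that the ridge leverage score of every row, sampled or not, is $O(1/\varepsilon)$. The directions that the sample sees poorly are then spread evenly over the rows, and a few more rows control all of them at once.

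## 7 Discussions

For $k=3$, Theorem 1 reaches the degrees of freedom when $r\gg d^{3/4}$. The following result suggests that this exponent is the true boundary. Let
$$
T=r^{-1/2}\sum_{a=1}^r x_a\otimes y_a\otimes z_a \tag{3}
$$
with independent standard Gaussian vectors in $\mathbb R^d$ and $r\le d/4$. Polar decomposition of the three factor matrices shows that $T$ follows the random orthogonal model. Its condition number is bounded with probability tending to one, and its entries have mean zero and variance one.

**Theorem 5.** *Fix $\omega_0\in[d]^3$. Suppose that the entries of (3) on $\Omega\setminus\{\omega_0\}$ are observed with independent $N(0,\sigma^2)$ errors. Let $D\ge1$ and $\ell=\sigma^2r/(2D)^{18}$, and assume $d\le n\le\min\{\ell d^{3/2},\ell^2d\}$. Then every polynomial $f$ of degree at most $D$ in the observed values, with coefficients depending arbitrarily on $\Omega$, satisfies*
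$$\mathbb E\,(f-T(\omega_0))^2\ge1-d^{-1/2}.$$

Take $r=d^a$, and let $D$ and $1/\sigma$ be $d^{o(1)}$. For every $0<a<3/4$, these polynomials do essentially no better than guessing zero at sample sizes polynomially larger than $r^3+3rd$. For $a\ge1/2$, the barrier matches the second term of (1) up to $d^{o(1)}$.

Theorem 5 is evidence only. It covers a restricted class of estimators and needs a small amount of noise. Without noise, algebraic methods can evade such barriers, as they do at rank one (Gomez-Leos and López, 2024).

Our upper bound also has limitations. We treat equal dimensions and equal ranks. The second term of (1) depends polynomially on the condition number, and we have not optimized the exponent $C$. The algorithm is designed for the proof, and we make no claim about its performance at moderate dimensions.

## 8 Proofs

Lemma 1 is always applied with $a$ large enough for the union bounds, which involve polynomially many events. It is applied conditionally on everything independent of the batch concerned.

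**Proof of Theorem 1.** Take $K=(\kappa_0\log d/\varepsilon)^{C_1}$ with $C_1$ large, and $p_0=(1+\varepsilon/2)\rho^k+q$. On the event of Lemma 2 we have $K\ge4\kappa^2\beta^2$. The total rate required by Theorem 3 is at most $(1+\varepsilon)\rho^k+2q\log^3d$, which (1) supplies when $C$ is large. It remains to verify $\mathcal E_0$.

If $q\ge\rho^k\log^{k+2}d$, apply Lemma 1(iii) to $\bigotimes_jU_j$. Its squared row norms are at most $(C\rho\log d)^k$, so $\mathcal E_0$ follows.

Otherwise $p_0\le2\rho^k\log^{k+2}d$. Since $L\ge\log^{k+2}d$, we also have $r^k\ge rd^{k/2}$, and so $r\ge d^{1/2}$. Moreover, (1) and $n\le d^k$ give $(\log d/\varepsilon)^C\le d^{k/2}$. For $C$ large, Theorem 4 therefore applies with $\varepsilon/4$. It yields $\mathcal E_0$ when $C_1$ is large.

Applying Theorem 3 conditionally on $T$ and adding the failure probabilities completes the proof. ∎

**Proof of Theorem 2.**

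*Rescaling.* The variable $F^2$ has mean $\|T\|_F^2$ and is a sum of independent nonnegative terms, each at most $\beta^2\|T\|_F^2/(qd^k)$. By Chernoff's bound, $F/\|T\|_F\in[1/2,2]$. Then (2) follows from $K\ge4\kappa^2\beta^2$ and the inequalities in Section 2. Note that
$$
b/\sqrt q\lesssim\sqrt{\eta/d},\qquad b/q\lesssim1/(L\sqrt r),\qquad \eta\le 1/L. \tag{4}
$$
We drop the index $j$ where possible.

*The spectral step.* Write the two unfolded samples as $M'=M+E'$ and $M''=M+E''$. With $N=MM^\top$,
$$M'M''^\top-N=E'M^\top+M'E''^\top.$$
Lemma 1(i), with $A=I$ and $B$ equal in turn to $M^\top$, $I$ and each coordinate vector, gives
$$
\|E'M^\top\|\lesssim L^{-1/2},\qquad \|M'\|\lesssim1+\sqrt{\eta d^{k-2}},\qquad \|M'^\top\|_{2,\infty}\lesssim1 .
$$
Now condition on $M'$ and use $\|M'\|_F\le\sqrt d\,\|M'\|$. The same lemma gives
$$
\|E''M'^\top\|\lesssim\sqrt\eta\,\big(1+\sqrt{\eta d^{k-2}}\big)+L^{-1}\lesssim L^{-1/2},
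$$
because $\eta d^{k/2-1}=1/L$.

Since $N$ has rank $r$, we have $\|(I-\hat U\hat U^\top)N\|\le2\|M'M''^\top-N\|$. The nonzero eigenvalues of $N$ are at least $K^{-2}$. Hence $\|\hat U-UO\|\lesssim L^{-1/2}$ for some orthogonal $O$. The matrix $UO$ is feasible for the trimming problem, so
$$
\|Y-UO\|\lesssim L^{-1/2}. \tag{5}
$$
In particular $\|Y_l\|\le2$ for all $l$, and $\|(\Pi-I)M^\top\|\lesssim L^{-1/2}$.

*The instruments.* Write the unfolded sample of step 3 as $M+E$, and put
$$
\Psi^\circ=M^\top Y+\Pi E^\top Y .
$$
Up to an error $\lesssim L^{-1/2}$ in operator norm, this is the matrix being trimmed. We check that it is feasible.

For a coordinate vector $e$, we have $\|Y^\top Me\|\le2b\sqrt d$. Also $\|\Pi e\|\le C(K\rho)^{(k-1)/2}$ and $\|\Pi e\|_{\max}\le(K\rho)^{k-1}$. Using $p_1\ge\rho^k/K$ in Lemma 1(i),
$$
\|Y^\top E\,\Pi e\|\le C\log d\,\big\{K^{k/2}b\sqrt{r/\rho}+K^{k+1/2}b/\sqrt\rho\big\}\le CK^{k+3/2}b\sqrt d .
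$$
Thus $\|\Psi^\circ\|_{2,\infty}\le CK^{k+2}(r/d^{k-1})^{1/2}\le\tau$. It follows that $\|\Psi-\Psi^\circ\|\lesssim L^{-1/2}$.

We apply Lemma 1(i) twice more, using $\|\Pi\|_F\le Cr^{(k-1)/2}$, $\|\Pi M^\top\|_F\le C\sqrt r$ and $p_1\ge\max\{\rho^k/K,q\}$:
$$
\|Y^\top E\,\Pi\|\lesssim b\rho^{-k/2}r^{(k-1)/2}+L^{-1}\lesssim1,\qquad 
\|Y^\top E\,\Pi M^\top\|\lesssim\sqrt{\eta\rho}+L^{-1}\lesssim L^{-1/2}.
$$
The first bound gives $\|\Psi\|\lesssim1$. The second, with (5), gives $\|M\Psi-NUO\|\lesssim L^{-1/2}$. The singular values of $NUO$ lie in $[K^{-2},1]$, and the claim follows for $c_*$ large. ∎

**Proof of Theorem 3.** The algorithm uses $O(\log^2d)$ batches of rate $q$, so the stated total rate suffices. Condition on an outcome of Algorithm 1 for which Theorem 2 holds, and work on $\mathcal E_0$. Write $P=P_{\Omega_0}$ and $\theta=p_0^{1/k}$. Then $\max\{\rho,d^{-1/2}\}\le\theta\le1$. Since $k\ge3$,
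$$
\eta\le d^{-1/2}/L\le\theta/L,\qquad r\eta^2\le\rho/L^2\le\theta/L^2 . \tag{6}
$$

*The factor update.* Define the linear map
$$\mathcal L_\Gamma R=\big(\mathcal M_j(q^{-1}P_\Gamma R-R)\Psi_j\big)_{j\in[k]}.$$
Then $\mathcal A_\Gamma(S)-A^*=\mathcal L_\Gamma(T-S)$. The entries of $q^{-1}P_\Gamma R-R$ are independent and centered, so for every fixed $R$,
$$
\mathbb E\|\mathcal L_\Gamma R\|_F^2\le k\tau^2q^{-1}\|R\|_F^2\lesssim\eta\|R\|_F^2 . \tag{7}
$$
This requires no bound on the individual entries of $R$.

*The core fit.* Write $A_j^*=U_jB_j$, where $\|B_j^{-1}\|\le2K^2$. Given $A$, put
$$
\Delta_j=(A_j-A_j^*)B_j^{-1},\qquad X=\bigotimes_j(U_j+\Delta_j),\qquad R=XG-T .
$$
The matrices $X$ and $\bigotimes_jA_j$ have the same column space.

For $J\subset[k]$, let $Q_J$ be the Kronecker product with factor $I_d$ in the modes of $J$ and $U_j$ in the other modes. Let $D_J$ have factor $\Delta_j$ in the modes of $J$ and $I_r$ in the others. Then
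$$
X=Q_\emptyset+\sum_{J\ne\emptyset}Q_JD_J,\qquad R=\sum_{J\ne\emptyset}Q_JD_JG .
$$
The squared row norms of $Q_J$ are at most $(K\rho)^{k-|J|}$. Lemma 1(ii) therefore gives
$$
\|PQ_J\|^2\lesssim p_0+\rho^{k-|J|}\le2p_0\theta^{-|J|}. \tag{8}
$$
The linear map $\Delta_j\mapsto Q_{\{j\}}D_{\{j\}}G$ has norm at most one. Each row of its matrix has the norm of a column of $M_j$, so its squared row norms are at most $db^2=K\eta q\le Kp_0$. By Lemma 1(ii) again, simultaneously for all $\Delta_j$,
$$
\|PQ_{\{j\}}D_{\{j\}}G\|_F^2\lesssim p_0\|\Delta_j\|_F^2 . \tag{9}
$$

Let $\zeta=K^{-c_2}\sqrt\theta$, where $c_2=c_2(k)$ is large and does not depend on $c_*$. Suppose that $\max_j\|A_j-A_j^*\|\le\zeta$. Then $\|\Delta_j\|\le2K^{2-c_2}\sqrt\theta$, and (8) gives $\|P(X-Q_\emptyset)\|\le\frac12\sqrt{p_0/K}$. Hence
$$
\sigma_{\min}(PX)\ge\tfrac12\sqrt{p_0/K}. \tag{10}
$$
It follows that $\mathcal S(A)-T=R-X(PX)^+PR$, and so
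$$
\|\mathcal S(A)-T\|_F\lesssim\|R\|_F+p_0^{-1/2}\|PR\|_F . \tag{11}
$$
For $j\in J$ we have $\|D_JG\|_F\le\|\Delta_j\|_F\,\theta^{(|J|-1)/2}$, because $\|\mathcal M_j(G)\|\le1$. Together with (8) and (11), this gives the uniform bound
$$
\|\mathcal S(A)-T\|_F^2\lesssim\theta^{-1}\|A-A^*\|_F^2 . \tag{12}
$$
The terms of $R$ with $|J|\ge2$ are of second order in $A-A^*$. Thus (9) and (11) also bound the derivative of $\mathcal S$ at $A^*$:
$$
\|\mathcal S'(A^*)\|\lesssim1 . \tag{13}
$$

*The first iterate.* We have $A_j^{(1)}-A_j^*=\mathcal M_j(T_\Gamma-T)\Psi_j$. By (4), $b\tau/q\lesssim\eta/\sqrt d\le\sqrt{\eta\rho}$. Lemma 1(i), with left factor $I$ or a coordinate vector, gives
$$
\|A_j^{(1)}-A_j^*\|\lesssim\sqrt\eta,\qquad \|A_j^{(1)}-A_j^*\|_{2,\infty}\lesssim\sqrt{\eta\rho}.
$$
By (6), the first quantity is at most $\zeta$, so (11) applies.

The corresponding tensor $R$ satisfies $\|R\|_F^2\lesssim r\eta$. Since $|\langle G,v_1\otimes\cdots\otimes v_k\rangle|\le\prod_j\|v_j\|$, it also satisfies $\|R\|_{\max}^2\lesssim\eta\rho^k\le\eta p_0$. This $R$ is independent of $\Omega_0$. Lemma 1(ii), applied to the single column $R$, gives $\|PR\|_F^2\lesssim p_0r\eta$. Therefore
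$$
\|\mathcal S(A^{(1)})-T\|_F^2\lesssim r\eta , \tag{14}
$$
without the factor $\theta^{-1}$ of (12). From now on, condition also on $\Omega_0$ and $A^{(1)}$.

*Convergence of step 3.* Every $\mathcal F_\Gamma$ fixes $A^*$, and its derivative there is $-\mathcal L_\Gamma\mathcal S'(A^*)$. By (6), (7) and (13), for each fixed direction $H$,
$$\mathbb E\|\mathcal F_\Gamma'(A^*)H\|_F^2\le d^{-1/2}\|H\|_F^2.$$
The 32 batches are independent, and the space of tuples has dimension at most $kd^2$. So the expected squared Hilbert–Schmidt norm of $\mathcal F'(A^*)$ is at most $kd^{-14}$. By Markov's inequality, $\|\mathcal F'(A^*)\|\le1/4$ with probability at least $1-d^{-13}$.

On the ball $\|A-A^*\|_F\le\zeta$ we have $\mathcal S(A)=Z(Z^\top PZ)^{-1}Z^\top PT$, where $Z=X\bigotimes_jB_j$ is a polynomial of degree $k$ in $A$. By (10), the inverse has norm at most $d^C$. Also $\zeta\ge d^{-C}$ and $\|\mathcal L_\Gamma\|\le d^C$. The first and second derivatives of each $\mathcal F_\Gamma$ on this ball are therefore bounded by a fixed power of $d$.

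As $\mathcal F$ composes only 32 such maps, the same holds for $\mathcal F$ on a smaller ball of inverse polynomial radius. Taylor's theorem gives $\delta_0=d^{-C}$ such that
$$
\|\mathcal F(A)-A^*\|_F\le\tfrac12\|A-A^*\|_F\qquad\text{whenever }\|A-A^*\|_F\le\delta_0 .
$$
Take the exponent in $\delta_0$ large. Then (12) and $\|T\|_F\ge1/K$ show that $\|\bar A-A^*\|_F\le\delta_0$ implies $\|T^{(t)}-T\|_F\le2^{-t}\|T\|_F$ for all $t$.

*Reaching this ball in step 2.* Consider one run $A^{(2)},\dots,A^{(h+1)}$. Put $e_t=\|A^{(t)}-A^*\|_F^2$, and let $I_t$ be the indicator that $e_2,\dots,e_{t-1}\le\zeta^2$.

By (7), (14) and (6), $\mathbb Ee_2\lesssim r\eta^2\le\theta/L^2$, so $\mathbb Ee_2\le\zeta^2/16$. If $e_t\le\zeta^2$, then by (7) and (12) the conditional mean of $e_{t+1}$ is $\lesssim(\eta/\theta)e_t$. By (6) it is at most $e_t/2$. Hence
$$\mathbb E\,e_tI_t\le2^{2-t}\zeta^2/16.$$

Markov's inequality, summed over $t$, shows that the run leaves the ball of radius $\zeta$ with probability at most $1/8$. For $h=\lceil C\log d\rceil$, it stays inside but ends farther than $\delta_0/3$ from $A^*$ with probability at most $1/8$. By Hoeffding's inequality, more than half of the $h$ endpoints are within $\delta_0/3$ of $A^*$, except with probability $d^{-13}$.

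In that case the ball selected in step 2 has radius at most $2\delta_0/3$ and contains one of these endpoints. So $\|\bar A-A^*\|_F\le\delta_0$. Finally, each iteration consists of linear algebra on matrices of size polynomial in $d$. ∎

**Proof of Theorem 4.** The claim depends only on the column spaces of the $U_j$. Realize them as the column spaces of independent $d\times r$ matrices $W_j$ with independent $N(0,1/r)$ entries. Let $W=\bigotimes_jW_j$, with rows $a_\omega^\top$ for $\omega\in[d]^k$.

Since $(1+2\varepsilon)\rho^k\le1$, we have $1-\sqrt\rho\ge c\varepsilon$. The singular values of $\sqrt r\,W_j$ lie within $\sqrt d\pm(\sqrt r+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Together with chi-square tail bounds, this shows that except with probability $\exp(-d^c)$,
$$
\sigma_{\min}^2(W)\ge c\varepsilon^{2k}\rho^{-k},\qquad \|W_j\|\le3\rho^{-1/2},\qquad \|W_j\|_{2,\infty}\le2 . \tag{15}
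$$

We may assume that $\Omega_0$ contains independent batches $\Gamma$ and $\Gamma'$ of rates $p_\Gamma=(1+\varepsilon)\rho^k$ and $\varepsilon\rho^k$. Put
$$
\lambda=\frac{\varepsilon^{2k+2}}{\log^2d},\qquad \Sigma=W^\top P_\Gamma W,\qquad H_\omega=\big(W^\top P_{\Gamma\setminus\{\omega\}}W+\lambda I\big)^{-1},
$$
and define $x_{\omega\nu}=a_\omega^\top H_\omega a_\nu$ and $g_\omega=x_{\omega\omega}$. By symmetry, all $g_\omega$ have the same law. We show that they are all at most $4/\varepsilon$.

Below, $\|\cdot\|_s$ is the $L^s$ norm and $s=10(k+20)$. We use two inequalities, valid for $m\ge2$. For a smooth function $f$ of independent $N(0,1/r)$ variables (Pisier, 1986),
$$
\|f-\mathbb Ef\|_m\le C\sqrt{m/r}\,\big\|\,\|\nabla f\|\,\big\|_m . \tag{16}
$$
For a function $f$ of independent variables, let $f^{(\nu)}$ be its value after the $\nu$th variable is resampled. Put $V^+=\sum_\nu\mathbb E'(f-f^{(\nu)})_+^2$, where $\mathbb E'$ averages over the resampling. Then (Boucheron et al., 2005, Theorem 2)
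$$
\|(f-\mathbb Ef)_+\|_m\le C\sqrt m\,\big\|\sqrt{V^+}\big\|_m . \tag{17}
$$

*Fluctuations in $W$.* Let $W^{(j)}$ be $W$ with its $j$th factor replaced by $I_d$, and set
$$
\xi=\max_j\max\big\{1,\ \|W_j\|_{2,\infty},\ \|P_\Gamma W^{(j)}\|\big\}.
$$
By (15) and Lemma 1(ii), for every fixed $a$ we have $\xi\le C(k,a)\sqrt{\log d}$ with probability at least $1-2d^{-a}$. Also $\xi\le\prod_j(1+\|W_j\|_F)$, whose moments are polynomial in $d$. By the Cauchy–Schwarz inequality, $\|\xi\|_m\le C(k,m)\sqrt{\log d}$ for each fixed $m$.

Differentiate with respect to $(W_1,\dots,W_k)$ in a direction of unit Frobenius norm. With $B=P_{\Gamma\setminus\{\omega\}}W$, we have $\|\dot B\|\le k\xi$ and $\|\dot a_\nu\|\le k\xi^{k-1}$. Moreover,
$$
\dot H_\omega=-H_\omega(\dot B^\top B+B^\top\dot B)H_\omega,\qquad \|H_\omega\|\le\lambda^{-1},\qquad\|BH_\omega\|\le\lambda^{-1/2}.
$$
Hence $\|\nabla x_{\omega\nu}\|\le C\xi^{2k+1}\lambda^{-3/2}$. Applying (16) conditionally on $\Gamma$ gives, for all $\omega$ and $\nu$,
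$$
\big\|x_{\omega\nu}-\mathbb E[x_{\omega\nu}\mid\Gamma]\big\|_{2s}\le\gamma:=C\lambda^{-3/2}r^{-1/2}\log^{k+1}d . \tag{18}
$$

If $\nu\ne\omega$, choose $j$ with $\nu_j\neq\omega_j$ and change the sign of row $\omega_j$ of $W_j$. This preserves the law of $W$, the matrix $H_\omega$ and the vector $a_\nu$, and it negates $a_\omega$. So the conditional mean in (18) is zero, and
$$
\Big\|\max_{\nu\ne\omega}|x_{\omega\nu}|\Big\|_{2s}\le d^{k/(2s)}\gamma\le d^{1/20}\gamma . \tag{19}
$$

*Fluctuations in $\Gamma$.* Removing an index from $\Gamma$ cannot decrease $g_\omega$. By the Sherman–Morrison formula, adding an index $\nu\ne\omega$ decreases it by at most $x_{\omega\nu}^2$. Viewing $g_\omega$ as a function of the inclusion indicators, we get
$$
V^+\le p_\Gamma\sum_{\nu\ne\omega}x_{\omega\nu}^4\le\max_{\nu\ne\omega}x_{\omega\nu}^2\cdot p_\Gamma\|W\|^2\|a_\omega\|^2\lambda^{-2}.
$$
The $L^{2s}$ norm of $\sqrt{p_\Gamma}\,\|W\|\|a_\omega\|$ is at most $C$. So (17), applied conditionally on $W$, and (19) give
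$$\|(g_\omega-\mathbb E[g_\omega\mid W])_+\|_s\le Cd^{1/20}\gamma/\lambda.$$
Averaging (18) over $\Gamma$ and using Jensen's inequality gives $\|\mathbb E[g_\omega\mid W]-\mathbb Eg_\omega\|_s\le\gamma$. Now $\lambda^{-5/2}\le d^{1/20}\log^5d$ and $r^{-1/2}\le d^{-1/4}$. Therefore
$$
\|(g_\omega-\mathbb Eg_\omega)_+\|_s\le d^{-1/10}. \tag{20}
$$

*The mean.* This is where the counting bound enters. We have
$$
\sum_{\omega\in\Gamma}\frac{g_\omega}{1+g_\omega}=\operatorname{tr}\big[\Sigma(\Sigma+\lambda I)^{-1}\big]\le r^k .
$$
The variable $g_\omega$ is independent of the event $\omega\in\Gamma$, and $p_\Gamma d^k=(1+\varepsilon)r^k$. Writing $g$ for any $g_\omega$, we obtain $\mathbb E[g/(1+g)]\le1/(1+\varepsilon)$, and hence $\mathbb E(1+g)^{-1}\ge\varepsilon/2$.

Pointwise, $1+\mathbb Eg\le(1+g)\big(1+(\mathbb Eg-g)_+\big)$. By (20), $\mathbb E(\mathbb Eg-g)_+=\mathbb E(g-\mathbb Eg)_+\le1$. Dividing by $1+g$ and taking expectations gives $1+\mathbb Eg\le4/\varepsilon$. By (20), Markov's inequality and a union bound, with probability at least $1-d^{-20}$,
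$$
a_\omega^\top(\Sigma+\lambda I)^{-1}a_\omega\le g_\omega\le4/\varepsilon\qquad\text{for all }\omega\in[d]^k. \tag{21}
$$

*The second batch.* Condition on $W$ and $\Gamma$ satisfying (15) and (21). Let the columns of $V$ be an orthonormal basis for the span of the eigenvectors of $\Sigma$ with eigenvalue at most $\lambda$. Since $VV^\top\preceq2\lambda(\Sigma+\lambda I)^{-1}$, inequalities (21) and (15) give
$$
\|WV\|_{2,\infty}^2\le\frac{8\varepsilon^{2k+1}}{\log^2d},\qquad \varepsilon\rho^k\sigma_{\min}^2(WV)\ge c\varepsilon^{2k+1}.
$$
Lemma 1(iii) then yields $\sigma_{\min}^2(P_{\Gamma'}WV)\ge c\varepsilon^{2k+1}$. (If there are no such eigenvectors, this bound is not needed.) Lemma 1(ii) yields $\|P_{\Gamma'}W\|^2\le C\log d$.

Take any $z=z_1+z_2$, with $z_1$ in the range of $V$ and $z_2$ orthogonal to it, and put $u=\|P_{\Omega_0}Wz\|$. Then $\lambda\|z_2\|^2\le z^\top\Sigma z\le u^2$, and
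$$
c\varepsilon^{k+1/2}\|z_1\|\le\|P_{\Gamma'}Wz_1\|\le u+C\sqrt{\log d}\,\|z_2\| .
$$
So $\|z\|\le(\log d/\varepsilon)^Cu$. Since $\|Wz\|\le3^k\rho^{-k/2}\|z\|$, the theorem follows. ∎

**Proof of Theorem 5.** We use Theorem 2.2 of Schramm and Wein (2022). Suppose a random vector $X$ is observed in independent standard Gaussian noise. Then every estimator of degree at most $D$ of a scalar $x$ has mean squared error at least $\mathbb Ex^2-\sum_{|\alpha|\le D}c_\alpha^2/\alpha!$. Here $c_\alpha$ is the joint cumulant of $x$ and $\alpha_i$ copies of each $X_i$.

Apply this given $\Omega$, with $x=T(\omega_0)$ and with $X$ the restriction of $T/\sigma$ to $\Omega\setminus\{\omega_0\}$. We have $c_0=0$. After averaging over $\Omega$, it suffices to prove
$$
\sum_{1\le|\alpha|\le D}p^{|\operatorname{supp}\alpha|}c_\alpha^2\le d^{-1/2}, \tag{22}
$$
where $\alpha$ ranges over multisets in $[d]^3\setminus\{\omega_0\}$.

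Let $m=|\alpha|$. Cumulants add over independent summands, so $c_\alpha^2=r(\sigma^2r)^{-m}\bar c_\alpha^2$, where $\bar c_\alpha$ is the same cumulant for the entries of $x_1\otimes y_1\otimes z_1$. The moment–cumulant formula and Hölder's inequality give
$$|\bar c_\alpha|\le(m+1)^{2(m+1)}(m+1)^{3(m+1)/2}\le(2D)^{7m}.$$

View $\omega_0$ and the elements of $\alpha$ as edges of a tripartite hypergraph. By independence, $\bar c_\alpha=0$ unless this hypergraph is connected. By sign symmetry, $\bar c_\alpha=0$ unless all its degrees, counted with multiplicity, are even.

Suppose that $s_1$ distinct edges of $\alpha$ have odd multiplicity and $s_2$ have even multiplicity, so that $s_1+2s_2\le m$. The odd edges and $\omega_0$ cover each of their vertices at least twice, so they cover at most $3(s_1+1)/2$ vertices. By connectivity, the even edges can be added one at a time, each bringing at most two new vertices. Hence at most $3(s_1-1)/2+2s_2$ vertices lie outside $\omega_0$.

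There are at most $(m+1)^{3m}\le(2D)^{3m}$ patterns of coincidences among the indices. The hypothesis on $n$ implies $\ell\ge1$. For each pattern, the sum of $p^{|\operatorname{supp}\alpha|}$ over its labelings is therefore at most
$$
p^{s_1+s_2}d^{3(s_1-1)/2+2s_2}=d^{-3/2}(n/d^{3/2})^{s_1}(n/d)^{s_2}\le d^{-3/2}\ell^m .
$$
So the left side of (22) is at most $rd^{-3/2}\sum_{m\ge1}(2D)^{-m}\le d^{-1/2}$. ∎

## Appendix A: Proof of Lemma 1

For (i), let $u_i^\top$ and $v_l^\top$ be the rows of $A$ and $B$. Then $A^\top EB=\sum_{i,l}E_{il}u_iv_l^\top$ is a sum of independent centered matrices, each of norm at most $(b/p)\|A\|_{2,\infty}\|B\|_{2,\infty}$. Since $\mathbb EE_{il}^2\le b^2/p$, the two variance matrices are dominated by $(b^2/p)\|B\|_F^2A^\top A$ and $(b^2/p)\|A\|_F^2B^\top B$. The rectangular matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives the claim.

For (ii) and (iii), $Z^\top P_\Gamma Z$ is a sum of independent positive semidefinite matrices of norm at most $\|Z\|_{2,\infty}^2$, and its mean is $pZ^\top Z$. Apply the two tails of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). ∎

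## Appendix B: Proof of Lemma 2

A row $u$ of $U_j$ is distributed as the first $r$ coordinates of a uniform unit vector in $\mathbb R^d$. So for a fixed unit vector $v$, we have $|\langle u,v\rangle|^2\le C(\log d)/d$ with probability at least $1-d^{-k-20}$. Applying this to the left singular vectors of a fixed matrix $B$ with $r$ rows gives
$$\|B^\top u\|^2\le C\|B\|_F^2(\log d)/d.$$
Taking $B=I$ bounds $\mu$.

An entry of $T$ is obtained by contracting $G$ with $k$ independent rows, one mode at a time. Using the last bound at each contraction gives $T(\omega)^2\le(C(\log d)/d)^k\|G\|_F^2$. A union bound over $\omega$ finishes the proof. ∎

## Appendix C: Proofs of Corollaries 1 and 2

For Corollary 1, put $\delta=a(k-1)-k/2>0$, so that $rd^{k/2}\le d^{-\delta}r^k$. Let $c=\min\{1/2,\delta/(4C)\}$, where $C\ge1$ is the exponent in (1). Apply Theorem 1 with $\kappa_0=d^c$ and $\varepsilon=d^{-c}/2$. The second term of (1) is then at most $d^{-\delta/2+o(1)}r^k\le d^{-c}r^k/2$, which proves (i).

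In case (ii), Chernoff's bound gives $|\Omega|<r^k$ with probability tending to one. The matrix $P_\Omega\bigotimes_jU_j$ then has a nonzero kernel. Adding a small element of this kernel to $G$ changes neither the observed entries nor the singular spaces.

For Corollary 2, take $K=4\kappa^2\beta^2\log d$ and $p_0=C(\mu\rho)^k\log d+q$. Lemma 1(iii) gives $\mathbb P(\mathcal E_0)\ge1-d^{-12}$, and Theorem 3 applies. ∎
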